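\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{Closure under convolution of star-ordered families of distributions, with a sharp threshold for Pareto tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Block--Savits theorem, the lifetimes dominated by the exponential distribution in the star order form a class that is closed under convolution. We characterise the reference variables $Z$ for which the same holds, among those such that $\log Z$ has a positive, continuously differentiable and strictly log-concave density. The class is closed if and only if it contains the sums of two independent, rescaled and right-censored copies of $Z$. If, moreover, the density $g$ of $Z$ is such that $-g'/g$ is unimodal, the class is closed under both convolution and series systems if and only if it contains the sums and the minima of two independent rescaled copies of $Z$. For the Pareto members of the enlarged log-logistic family this gives a sharp threshold: the lifetimes for which $(\Fbar^{-\theta}(x)-1)/x$ increases are closed under convolution exactly when $\theta\leq2$, although they are closed under coherent systems only when $\theta\leq1$. The class dominated by the L\'evy distribution is also closed under convolution. In contrast, closure fails for every class defined by an enlarged log-logistic distribution through the convex transform order, including the increasing odds rate class.
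\end{abstract}

\noindent\textbf{Keywords:} Star order, Convolution, Odds function, Pareto distribution, Ageing class

\noindent\textbf{MSC Classification:} 60E15, 60E05, 62N05

\section{Introduction}

The usefulness of an ageing class in reliability or insurance depends on whether it is preserved by the operations that combine lifetimes and losses. The most basic of these is the addition of independent variables. \cite{BMP} proved that the increasing hazard rate (IHR) class is closed under convolution; see \cite{Sang} for a recent extension. \cite{BEM} introduced the wider class with increasing hazard rate average (IHRA) and showed that it is closed under the formation of coherent systems. Its closure under convolution was established ten years later by \cite{BS}. These two classes consist of the distributions dominated by the exponential in the convex transform order and in the star order, respectively, so neither contains a heavy-tailed distribution.

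Heavy tails are admitted by changing the reference distribution. The standard log-logistic gives the increasing odds rate (IOR) class of \cite{LAO}. In their study of distorted proportional odds models, \cite{AHO} introduced an enlarged log-logistic family, containing the log-logistic and the Pareto distributions, together with the classes that it dominates in the convex transform order. One would like to know how much of the classical closure theory holds for such references. For the convex transform order the answer is negative, as none of these classes is closed under convolution (Proposition~\ref{prop:convex}). The question thus becomes: for which references does the Block--Savits theorem hold?

The known method treats the sum in the same way as any other increasing homogeneous function of the components. On the logarithmic scale it amounts to an isoperimetric inequality for the uniform enlargement of sets, a problem studied for product measures by \cite{Bob96,Bob97}; for the log-logistic it goes back to an inequality of \cite{MS}. This method proves closure under parallel systems at the same time, so it cannot apply when that closure fails. We are not aware of an earlier criterion for convolution itself.

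We give such a criterion for references $Z$ whose logarithm has a positive, continuously differentiable and strictly log-concave density. The class is closed under convolution if and only if it contains the variables $\min(bZ,x)+\min(cZ',y)$, where $Z'$ is an independent copy of $Z$ (Theorem~\ref{thm:main}). If the density $g$ of $Z$ also has $-g'/g$ unimodal, the censoring can be removed: the class is closed under sums and minima if and only if it contains $bZ+cZ'$ and $\min(bZ,cZ')$ for all $b,c>0$ (Theorem~\ref{thm:linear}). We deduce that the class dominated by the Pareto distribution with survival function $(1+x)^{-1/\theta}$ is closed under convolution if and only if $\theta\leq2$ (Theorem~\ref{thm:pareto}). Here $\theta\to0$ corresponds to the Block--Savits theorem and $\theta=1$ to the odds function. The range $\theta\leq1$ is within reach of the known method. The range $1<\theta\leq2$ is not, as closure under parallel systems fails there, and the same is true of the L\'evy reference (Corollary~\ref{cor:levy}).

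Section~\ref{sec:prelim} collects the definitions and the assumptions on the reference distribution. The general criterion is proved in Section~\ref{sec:criterion}, and its uncensored form in Section~\ref{sec:series}. Section~\ref{sec:ELL} applies these results to the enlarged log-logistic family and to quantiles of sums of Pareto variables.

\section{Preliminaries and basic definitions}
\label{sec:prelim}

A lifetime is a random variable $X$ with values in $(0,\infty)$, possibly with atoms. Its distribution function is $F$ or $F_X$, its survival function is $\Fbar=1-F$, and its odds function is $\Lambda_F=F/\Fbar$. The words increasing and decreasing are used in the weak sense, and the terms of a sum are always independent. The reference lifetime $Z$ has distribution function $G$ and a density $g$ that is positive and continuous on $(0,\infty)$, and $Z'$ is an independent copy of $Z$. We set $G^{-1}(0)=0$ and $G^{-1}(1)=\infty$.

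\begin{definition}
We say that $F$ is smaller than $G$
\begin{enumerate}
\item in the convex transform order \citep{vZ}, written $F\leq_c G$, if $G^{-1}\circ F$ is convex;
\item in the star order, written $F\leq_* G$, if $G^{-1}(F(x))/x$ is increasing on $(0,\infty)$.
\end{enumerate}
The class of lifetimes with $F\leq_*G$ is denoted by $\cS(G)$.
\end{definition}

The first relation implies the second. When $G$ is exponential, $\cS(G)$ is the IHRA class. Define $J$ on $[0,1]$ by
$$
J(G(z))=zg(z),\qquad J(0)=J(1)=0 .
$$
The following descriptions of $\cS(G)$ are standard. We include the argument because atoms will matter.

\begin{proposition}
\label{prop:char}
For a lifetime $X$ with distribution function $F$, the following are equivalent.
\begin{enumerate}
\item $X\in\cS(G)$.
\item $X$ is distributed as $\varphi(Z)$, where $\varphi$ is increasing and $\varphi(z)/z$ is decreasing. In other words, $F^{-1}/G^{-1}$ is decreasing on $(0,1)$.
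\item $xF'(x)\geq J(F(x))$ for almost every $x>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The functions $\psi=G^{-1}\circ F$ and $\varphi=F^{-1}\circ G$ satisfy $\varphi(z)\leq x$ if and only if $z\leq\psi(x)$. Hence, for $r\geq1$, we have $\psi(rx)\geq r\psi(x)$ for all $x$ if and only if $\varphi(rz)\leq r\varphi(z)$ for all $z$. This proves that 1 and 2 are equivalent. On the interval where $0<F(e^s)<1$, the function $s\mapsto\log\psi(e^s)$ is increasing, and its derivative is almost everywhere $xF'(x)/J(F(x))$, with $x=e^s$. An increasing function remains increasing after subtracting $s$ exactly when its derivative is at least $1$ almost everywhere. So 1 and 3 are equivalent.
\end{proof}

In particular, $\cS(G)$ contains the positive constants, and it is preserved when we add, or multiply by, a positive constant.

When $g$ is differentiable we write $\eta=-g'/g$, the function used by \cite{Glaser} to describe the shape of hazard rates. We shall need one or both of the following assumptions.
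\begin{description}
\item[(A1)] $g$ is continuously differentiable and $z\eta(z)$ is strictly increasing on $(0,\infty)$.
\item[(A2)] $\eta$ is unimodal: for some $z_*\in[0,\infty]$, it is increasing on $(0,z_*)$ and decreasing on $(z_*,\infty)$.
\end{description}
Assumption (A1) says that the density of $\log Z$ is continuously differentiable and strictly log-concave. For $b>0$, we denote by $G_b$, $g_b$ and $h_b$ the distribution function, density and hazard rate of $bZ$, and we put $\eta_b=-g_b'/g_b$. We also put
$$
Q(p)=\frac{J(1-p)}{p},\quad 0<p\leq1,\qquad\text{so that}\qquad Q(\Gbar_b(x))=xh_b(x).
$$

Assume (A1). Then $J$ is continuous on $[0,1]$, because a log-concave density vanishes at infinity, and
\begin{equation}
\label{eq:Jprime}
J'(G_b(x))=1-x\eta_b(x).
\end{equation}
Thus $J$ is concave. As $J(1)=0$, it follows that
\begin{equation}
\label{eq:Q}
Q\text{ is decreasing},\qquad Q(p)\geq-J'(1-p),\quad 0<p<1 .
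\end{equation}
Moreover, $g$ has a mode $z_0\in[0,\infty)$ such that $\eta$ is negative and increasing on $(0,z_0)$, and positive on $(z_0,\infty)$.

\section{A criterion for closure under convolution}
\label{sec:criterion}

Throughout this section we assume (A1). A \emph{censored copy} of $Z$ is a lifetime distributed as
$$
[bZ]_{x_0}^{x_1}=\min(\max(bZ,x_0),x_1),\qquad b>0,\quad 0\leq x_0\leq x_1\leq\infty .
$$
Positive constants are included, and all censored copies belong to $\cS(G)$. We first show that it is enough to add censored copies, and then that the lower level $x_0$ can be taken to be $0$.

\subsection{Reduction to censored copies}

The next lemma is a localisation statement in the spirit of \cite{FG}. Its proof moves two parts of a distribution in opposite directions, much as \cite{SZ} do with the components of an isoperimetric boundary.

\begin{lemma}
\label{lem:extremal}
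Let $k_0$ and $k_1$ be continuously differentiable functions of bounded variation on $(0,\infty)$, with $k_0'<0$. For every $X\in\cS(G)$ there is a censored copy $X^*$ such that $\E k_0(X^*)=\E k_0(X)$ and $\E k_1(X^*)\leq\E k_1(X)$.
\end{lemma}
\begin{proof}
We minimise the expectation of $k_1$ over the members of $\cS(G)$ with the given expectation of $k_0$. By Proposition~\ref{prop:char}, a minimising sequence can be written $X_n=\exp\phi_n(\log Z)$, with $\phi_n$ increasing and $1$-Lipschitz. The numbers $\phi_n(0)$ are bounded. Otherwise a subsequence of $X_n$ would tend to $0$ or to $\infty$, whereas $\E k_0(X)$ lies strictly between the limits of $k_0$ at these points. The Arzel\`a--Ascoli theorem and bounded convergence then give a minimiser, with distribution function $F$. If it is a constant we are done.

Otherwise, let $I=(x_0,x_1)$ be the interior of $\{0<F<1\}$. On $I$ we have $F(x)=G(xe^{\omega(x)})$, with $\omega$ increasing and right-continuous. Conversely, every such function $\omega:I\to\mathbb{R}$ defines a member of $\cS(G)$ concentrated on $[x_0,x_1]$. The corresponding expectation of a linear combination $k$ of $k_0$ and $k_1$ is
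\begin{equation}
\label{eq:Ek}
k(x_1-)-\int_I G(xe^{\omega(x)})k'(x)\,dx .
\end{equation}
Choose $\lambda$ such that $k=k_1+\lambda k_0$ satisfies $\int_IJ(F)k'=0$, and put
$$
\Theta(x)=\int_{x_0}^xJ(F(y))k'(y)\,dy .
$$
This function is continuous and vanishes at both ends of $I$. If it vanishes identically, then $k$ is constant on $I$, and the constant $X^*\in I$ with $k_0(X^*)=\E k_0(X)$ has the required properties. We therefore assume that $\Theta\not\equiv0$.

Let $\chi$ be bounded and right-continuous, with $\omega+\varepsilon\chi$ increasing for small $\varepsilon>0$. As $\int_IJ(F)k_0'<0$, the implicit function theorem gives constants $s(\varepsilon)=O(\varepsilon)$ such that $\omega+\varepsilon\chi+s(\varepsilon)$ satisfies the constraint. This changes \eqref{eq:Ek} by $-\varepsilon\int_I\chi\,d\Theta+o(\varepsilon)$, so minimality implies $\int_I\chi\,d\Theta\leq0$. The indicator function of $[x,x_1)$ gives $\Theta(x)\geq0$. For $u<v$ in $I$, the choice $\chi(x)=-\omega(\min(\max(x,u),v))$ gives $\int_{(u,v]}\Theta\,d\omega\leq0$. Hence
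\begin{equation}
\label{eq:first}
\Theta\geq0,\qquad\int_I\Theta\,d\omega=0 .
\end{equation}

Suppose that $\Theta(\bar x)=0$ for some $\bar x\in I$, and let $H$ be either $(x_0,\bar x)$ or $[\bar x,x_1)$. Let $\ell_H(s)$ be the change in \eqref{eq:Ek} when $s$ is added to $\omega$ on $H$. With $\psi(x)=xe^{\omega(x)}$, we have
$$
\ell_H'(s)=-\int_H\varrho_s\,d\Theta=\int_H\Theta\,d\varrho_s,
\qquad
\varrho_s(x)=\frac{e^sg(e^s\psi(x))}{g(\psi(x))}.
$$
By (A1), $\varrho_s$ is strictly decreasing for $s>0$ and strictly increasing for $s<0$. The integration by parts has no boundary terms. Indeed, $\Theta$ vanishes at both ends of $H$, and near the end where $\varrho_s$ is largest, $\varrho_s(x)\Theta(x)$ is at most $\max J$ times the integral of $|k'|$ between $x$ and that end. It follows that $\ell_H(s)\leq0$, with strict inequality if $s\neq0$ and $\Theta\not\equiv0$ on $H$.

Now add a small $s>0$ to $\omega$ on $[\bar x,x_1)$, and restore the constraint by adding some $s'<0$ on $(x_0,\bar x)$. The resulting function is increasing, and \eqref{eq:Ek} has strictly decreased, contradicting minimality. Thus $\Theta>0$ on $I$. By \eqref{eq:first}, $\omega$ is constant, so the minimiser is a censored copy.
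\end{proof}

\begin{proposition}
\label{prop:censored}
If $\cS(G)$ contains every sum of two censored copies of $Z$, then it is closed under convolution.
\end{proposition}
\begin{proof}
Let $X,Y\in\cS(G)$, and let $\xi=e^{\sigma N}$, where $\sigma>0$ and $N$ is an independent standard normal variable, with distribution function $\Phi$. Denote by $F_\sigma$ and $\widetilde G_\sigma$ the distribution functions of $(X+Y)\xi$ and $Z\xi$, and by $J_\sigma$ the function $J$ associated with $\widetilde G_\sigma$. For a fixed $t>0$,
$$
F_\sigma(t)=\E\,\Phi\Bigl(\frac1\sigma\log\frac{t}{X+Y}\Bigr),
\qquad
tF_\sigma'(t)=\frac1\sigma\,\E\,\Phi'\Bigl(\frac1\sigma\log\frac{t}{X+Y}\Bigr).
$$
After integrating with respect to $Y$, these are $\E k_0(X)$ and $\E k_1(X)$ for functions as in Lemma~\ref{lem:extremal}. Apply the lemma to $X$ and then, in the same way, to $Y$. We obtain censored copies $X^*$ and $Y^*$ such that the distribution function $F_\sigma^*$ of $(X^*+Y^*)\xi$ satisfies $F^*_\sigma(t)=F_\sigma(t)$ and $(F^*_\sigma)'(t)\leq F_\sigma'(t)$.

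The star order between lifetimes is the dispersive order between their logarithms. The dispersive order is preserved when an independent variable with log-concave density is added to both sides (\citealp{LT}; \citealp[Theorem~3.B.8]{SS}). Since $X^*+Y^*\in\cS(G)$, we get $F^*_\sigma\leq_*\widetilde G_\sigma$. The densities being continuous, Proposition~\ref{prop:char} gives
$$
tF_\sigma'(t)\geq t(F^*_\sigma)'(t)\geq J_\sigma(F^*_\sigma(t))=J_\sigma(F_\sigma(t)).
$$
As $t$ is arbitrary, $F_\sigma^{-1}/\widetilde G_\sigma^{-1}$ is decreasing. Letting $\sigma\to0$, we find that $F_{X+Y}^{-1}/G^{-1}$ is decreasing.
\end{proof}

\subsection{Removal of the left censoring}

Let $X=[bZ]_{x_0}^{x_1}$ and $Y=[cZ']_{y_0}^{y_1}$. Call $t>0$ \emph{regular} if it differs from the four numbers $x_i+y_j$. Near such a point $X+Y$ has a continuous density $f_{X+Y}$, and we define the margin
$$
M_t(X,Y)=tf_{X+Y}(t)-J(F_{X+Y}(t)).
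$$
By Proposition~\ref{prop:char}, $X+Y\in\cS(G)$ if and only if $M_t(X,Y)\geq0$ at every regular $t$. This inequality holds if $X$ or $Y$ is constant, and also if $t$ lies outside $(x_0+y_0,x_1+y_1)$.

Some censoring levels have no effect on $F_{X+Y}$ near $t$. If $x_0+y_1<t$ we may replace $x_0$ by $0$, and if $x_0+y_1>t$ we may replace $y_1$ by $\infty$. The same applies with $X$ and $Y$ interchanged. It is therefore enough to consider pairs that are \emph{reduced at $t$}, meaning that $x_0<x_1$, $y_0<y_1$, $x_0+y_0<t<x_1+y_1$, and
\begin{equation}
\label{eq:reduced}
y_1<\infty\ \Rightarrow\ x_0=0,\ y_1<t;
\qquad\qquad
x_1<\infty\ \Rightarrow\ y_0=0,\ x_1<t .
\end{equation}

We shall compare margins by means of one identity. Let $Y=\max(cZ',y_0)$, let $X$ and $\widetilde X$ be censored copies, and let $t>y_0$ be regular for both pairs. With $\delta=F_X-F_{\widetilde X}$, we have, for $\tau$ near $t$,
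$$
F_{X+Y}(\tau)-F_{\widetilde X+Y}(\tau)=G_c(y_0)\delta(\tau-y_0)+\int_0^{\tau-y_0}\delta(x)g_c(\tau-x)\,dx .
$$
Suppose that this difference vanishes at $\tau=t$. Suppose also that $\eta$ is increasing near $0$, so that $g_c$ extends to an absolutely continuous function on compact subintervals of $[0,\infty)$. Differentiating at $t$, and adding $\lambda$ times the vanishing difference, we get for every real $\lambda$
\begin{equation}
\label{eq:compare}
\begin{split}
\frac{M_t(X,Y)-M_t(\widetilde X,Y)}{t}
&=G_c(y_0)\delta'(t-y_0)+\bigl(g_c(y_0)+\lambda G_c(y_0)\bigr)\delta(t-y_0)\\
&\quad+\int_0^{t-y_0}\delta(x)\bigl(\lambda-\eta_c(t-x)\bigr)g_c(t-x)\,dx .
\end{split}
\end{equation}

\begin{lemma}
\label{lem:left}
If $X=[bZ]_{x_0}^{x_1}$ and $Y=[cZ']_{y_0}^{y_1}$ are reduced at $t$, there are $\tilde b,\tilde c>0$ such that
$$
M_t(X,Y)\geq M_t\bigl(\min(\tilde bZ,x_1),\min(\tilde cZ',y_1)\bigr).
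$$
\end{lemma}
\begin{proof}
Suppose that $x_0>0$, so that $y_1=\infty$. We describe two cases in which $x_0$ can be lowered to $0$ without increasing the margin, leaving $Y$ and $x_1$ unchanged.

\emph{Case 1: $\eta_c(t-x_0)\geq0$.} For $0\leq x\leq x_0$, let $V(x)$ and $P(x)$ be the distribution function and the density of $[bZ]_x^{x_1}+Y$ at $t$. Then
$$
V(x)=V(0)-\int_0^xG_b(s)g_c(t-s)\,ds,\qquad
P(x)=P(0)+\int_0^xG_b(s)g_c(t-s)\eta_c(t-s)\,ds .
$$
The derivative of the margin $tP(x)-J(V(x))$ thus has the sign of $t\eta_c(t-x)+J'(V(x))$. Since $V(x)\leq G_c(t-x)$ and $J$ is concave, \eqref{eq:Jprime} shows that this is at least $1+x\eta_c(t-x)$. By (A1), $\eta_c(t-x)\geq0$ for $x\leq x_0$. Hence the margin is smallest at $x=0$.

\emph{Case 2: $\eta_c(t-x_0)<0$, and either $y_0=0$ or $\eta_b(t-y_0)<0$.} Here $z_0>0$. Put $\tilde x_0=\max(0,t-cz_0)<x_0$ and $\widetilde X=[\tilde bZ]_{\tilde x_0}^{x_1}$. For $\tilde b=b$ we have $F_{\widetilde X+Y}(t)\geq F_{X+Y}(t)$. As $\tilde b\to\infty$, the left side tends to $F_Y(t-x_1)<F_{X+Y}(t)$. So we can choose $\tilde b\geq b$ giving equality. The function $\delta$ is then zero below $\tilde x_0$, nonpositive on $[\tilde x_0,x_0)$ and nonnegative from $x_0$ on.

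Apply \eqref{eq:compare} with $\lambda=\eta_c(t-x_0)$. The integrand is nonnegative, because $\eta_c$ is increasing on $(0,t-\tilde x_0)$. The function $g_c+\lambda G_c$ is nonnegative at $0$ and has derivative $(\lambda-\eta_c)g_c\geq0$ on $(0,t-x_0)$, so the second term is nonnegative. The first term vanishes if $y_0=0$. If $y_0>0$, then $x_1=\infty$ and $g$ is increasing on $(0,(t-y_0)/b]$, so that
$$
\delta'(t-y_0)=g_b(t-y_0)-g_{\tilde b}(t-y_0)\geq0 .
$$
Thus $M_t(X,Y)\geq M_t(\widetilde X,Y)$. Now either $\tilde x_0=0$, or $\eta_c(t-\tilde x_0)=0$ and Case 1 applies.

If exactly one of $x_0$ and $y_0$ is positive, one of the two cases applies, possibly with $X$ and $Y$ interchanged. If both are positive, either Case 1 applies to one of them, or Case 2 applies. The pair remains reduced, so both levels are removed after at most two steps.
\end{proof}

We can now prove the general criterion.

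\begin{theorem}
\label{thm:main}
Assume (A1). The class $\cS(G)$ is closed under convolution if and only if
\begin{equation}
\label{eq:test}
\min(bZ,x)+\min(cZ',y)\in\cS(G)\qquad\text{for all } b,c>0\text{ and }x,y\in(0,\infty].
\end{equation}
\end{theorem}
\begin{proof}
The condition is necessary, as both terms belong to $\cS(G)$. If it holds, Lemma~\ref{lem:left} shows that every reduced pair has a nonnegative margin. Hence $\cS(G)$ contains all sums of two censored copies, and Proposition~\ref{prop:censored} applies.
\end{proof}

\section{Sums and series systems}
\label{sec:series}

We now remove the censoring from \eqref{eq:test} for classes that are closed under series systems, that is, under minima of independent variables. This last property is easy to check.

\begin{proposition}
\label{prop:series}\leavevmode
\begin{enumerate}
\item The class $\cS(G)$ is closed under series systems if and only if it contains $\min(bZ,cZ')$ for all $b,c>0$, and this holds if and only if
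\begin{equation}
\label{eq:sub}
Q(pq)\leq Q(p)+Q(q),\qquad 0<p,q\leq1 .
\end{equation}
\item If $J(1-p)=\kappa p+o(p^2)$ as $p\to0$, for some $\kappa>0$, then $\max(Z,Z')\notin\cS(G)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:char}, membership of $\cS(G)$ means that $xF'(x)/\Fbar(x)\geq Q(\Fbar(x))$ almost everywhere on $\{\Fbar>0\}$, and equality holds for $bZ$. Under minima, hazard rates add and survival functions multiply, which gives part 1. For part 2, let $F=G^2$ and $p=\Gbar(x)$. Then $xF'(x)=2(1-p)J(1-p)=\kappa(2p-2p^2)+o(p^2)$. For small $p$ this is less than $J(F(x))=\kappa(2p-p^2)+o(p^2)$.
\end{proof}

We treat first the case where only one term is censored.

\begin{lemma}
\label{lem:one}
Assume (A1), (A2), and that $bZ+cZ'\in\cS(G)$ for all $b,c>0$. Then $M_t(\min(bZ,x_1),cZ')\geq0$ for all $b,c>0$ and $0<x_1<t$.
\end{lemma}
\begin{proof}
Write $X=\min(bZ,x_1)$, $Y=cZ'$ and $v=t-x_1$. Then $F_{X+Y}(t)=\E G_c(t-X)=G_c(w)$ for some $w\in(v,t)$, and $f_{X+Y}(t)=\E g_c(t-X)$.

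Suppose first that $w\geq cz_*$ and $\eta_c(w)\leq\eta_c(v)$, and put $\lambda=\eta_c(w)$. By (A2), $\eta_c\geq\lambda$ on $[v,w]$ and $\eta_c\leq\lambda$ on $[w,t]$. So $g_c+\lambda G_c$ attains its minimum over $[v,t]$ at $w$. Evaluating at $t-X$ and taking expectations gives $f_{X+Y}(t)\geq g_c(w)$. Hence $tf_{X+Y}(t)\geq wg_c(w)=J(F_{X+Y}(t))$.

In the remaining case, $v<cz_*$ and $\eta_c(w)\geq\eta_c(v)$. Put $\lambda=\eta_c(v)$, let $\bar w$ be the largest point of $[w,t]$ at which $\eta_c\geq\lambda$, and set $x_0=t-\bar w$. By (A2), the function $x\mapsto\lambda-\eta_c(t-x)$ is nonnegative on $(0,x_0)$, nonpositive on $(x_0,x_1)$ and nonnegative on $(x_1,t)$.

Let $\widetilde X=\max(\tilde bZ,x_0)$. The value $F_{\widetilde X+Y}(t)$ is at most $G_c(w)$ for $\tilde b=b$, and it tends to $G_c(\bar w)\geq G_c(w)$ as $\tilde b\to0$. Choose $\tilde b\in[0,b]$ for which it equals $G_c(w)$. The value $\tilde b=0$ occurs only if $\bar w=w$, and then $\widetilde X$ is the positive constant $x_0$. On each of the three intervals above, $\delta=F_X-F_{\widetilde X}$ has the same weak sign as $\lambda-\eta_c(t-x)$, and $\delta(t)\geq0$. Hence \eqref{eq:compare}, with $y_0=0$, gives $M_t(X,Y)\geq M_t(\widetilde X,Y)$. The last margin is nonnegative if $\widetilde X$ is constant. Otherwise Lemma~\ref{lem:left} bounds it from below by the margin of two uncensored copies, which is nonnegative by assumption.
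\end{proof}

\begin{lemma}
\label{lem:two}
Assume \eqref{eq:sub} in addition to the hypotheses of Lemma~\ref{lem:one}. Then $M_t(\min(bZ,x_1),\min(cZ',y_1))\geq0$ for all $b,c>0$ and $x_1,y_1<t<x_1+y_1$.
\end{lemma}
\begin{proof}
Fix $b$, $c$ and $t$. The point $(u,v)=(t-y_1,t-x_1)$ ranges over the open triangle $u,v>0$, $u+v<t$. Put $A(u)=g_b(u)\Gbar_c(t-u)$ and $B(v)=g_c(v)\Gbar_b(t-v)$. The sum exceeds $t$ exactly when $bZ>u$, $cZ'>v$ and $bZ+cZ'>t$. Its survival function and its density at $t$ are
\begin{equation}
\label{eq:WP}
\begin{split}
W&=\Gbar_c(v)\Gbar_b(t-v)+\int_u^{t-v}g_b(x)\Gbar_c(t-x)\,dx,\\
P&=A(u)+B(v)+\int_u^{t-v}g_b(x)g_c(t-x)\,dx .
\end{split}
\end{equation}
The margin is $M=tP-J(1-W)=tP-WQ(W)$, and
\begin{equation}
\label{eq:diff}
dW=-A\,du-B\,dv,\qquad dP=-\eta_b(u)A\,du-\eta_c(v)B\,dv .
\end{equation}

We claim that the lower limit of $M$ is nonnegative at each boundary point $(u,v)$ of the triangle. If $u+v=t$, put $p=\Gbar_b(u)$ and $q=\Gbar_c(v)$. As this point is approached, $W\to pq$ and
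$$
tP\geq uA+vB\to pq\,\bigl(Q(p)+Q(q)\bigr),
$$
so \eqref{eq:sub} applies. If $u=0$ and $v<t$, discard from $P$ the positive term $A$, and also $B$ when $v=0$. What remains of $M$ tends to $M_t(\min(bZ,t-v),cZ')$, or to $M_t(bZ,cZ')$ when $v=0$. These are nonnegative by Lemma~\ref{lem:one} and by assumption. The side $v=0$ is symmetric, and the claim follows.

Suppose that $M$ takes a negative value. Its minimum is then attained on a compact subset of the open triangle. Choose a minimiser with the largest $u$, and put $\kappa=Q(W)/t$. By \eqref{eq:diff} and \eqref{eq:Q},
\begin{equation}
\label{eq:stat}
\eta_b(u)=\eta_c(v)=-\frac{J'(1-W)}{t}\leq\kappa .
\end{equation}
Along the curve on which $W$ is constant, $v$ decreases as $u$ increases, and $dP=A\,(\eta_c(v)-\eta_b(u))\,du$. If we had both $u<bz_*$ and $v<cz_*$, then by (A2) and \eqref{eq:stat} a small increase of $u$ along this curve would not increase $M$. This contradicts the choice of $u$. So $u\geq bz_*$ or $v\geq cz_*$. The rest of the argument is symmetric, and we assume the former.

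Then $\eta_b\leq\kappa$ on $[u,\infty)$. As $g_b(x)=\int_x^\infty\eta_bg_b$, we also have $h_b\leq\kappa$ there. Take $x\in[u,t-v]$ and $y=t-x$. Since $W\geq\Gbar_b(x)\Gbar_c(y)$, relations \eqref{eq:Q} and \eqref{eq:sub} give
$$
t\kappa=Q(W)\leq xh_b(x)+yh_c(y)\leq x\kappa+yh_c(y).
$$
Thus $h_c\geq\kappa$ on $[v,t-u]$. Comparing the two lines of \eqref{eq:WP} term by term, we obtain $P\geq\kappa W$. This says that $M\geq0$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:linear}
Assume (A1) and (A2). The class $\cS(G)$ is closed under both convolution and series systems if and only if
$$
bZ+cZ'\in\cS(G)\quad\text{and}\quad\min(bZ,cZ')\in\cS(G)\qquad\text{for all }b,c>0 .
$$
\end{theorem}
\begin{proof}
Only sufficiency needs proof. Proposition~\ref{prop:series} gives closure under series systems, as well as \eqref{eq:sub}. By Theorem~\ref{thm:main}, it remains to check the margins of the pairs in \eqref{eq:test}, and we may take them to be reduced at $t$. According as none, one or both of the censoring levels are finite, the margin is nonnegative by assumption, by Lemma~\ref{lem:one} or by Lemma~\ref{lem:two}.
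\end{proof}

For a strictly stable reference, the condition on sums holds automatically. This gives a first class that is closed under convolution but not under coherent systems.

\begin{corollary}
\label{cor:levy}
Let $G$ be the L\'evy distribution, with density $g(z)=(2\pi)^{-1/2}z^{-3/2}e^{-1/(2z)}$. Then $\cS(G)$ is closed under convolution and series systems, but not under parallel systems.
\end{corollary}
\begin{proof}
Here $z\eta(z)=\frac32-\frac1{2z}$, so (A1) holds, and (A2) holds with $z_*=\frac23$. The sum $bZ+cZ'$ is distributed as $(\sqrt b+\sqrt c)^2Z$. To verify \eqref{eq:sub}, put $L(p)=J(1-p)$. For $p=e^{-s}$,
$$
\frac{d}{ds}Q(e^{-s})=\frac{L(p)}p-L'(p)=\frac1p\int_0^p\bigl(-qL''(q)\bigr)\,dq .
$$
If $q=\Gbar(z)$, then \eqref{eq:Jprime} gives $-qL''(q)=1/(2zQ(q))$, which is increasing in $q$. Its average over $(0,p)$ is therefore increasing in $p$. So $s\mapsto Q(e^{-s})$ is concave. It vanishes at $0$, hence it is subadditive, and Theorem~\ref{thm:linear} applies. Finally, both $\Gbar(z)$ and $2zg(z)$ equal $(2/\pi)^{1/2}z^{-1/2}(1+O(1/z))$ as $z\to\infty$. Thus $L(p)=p/2+O(p^3)$, and the last assertion follows from Proposition~\ref{prop:series}.
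\end{proof}

\section{Classes dominated by enlarged log-logistic distributions}
\label{sec:ELL}

The enlarged log-logistic distribution of \cite{AHO}, with parameters $\alpha\geq0$ and $\beta,\theta>0$, is
$$
K_{\alpha,\beta,\theta}(x)=1-\frac1{\bigl(x/\beta+\alpha^\theta\bigr)^{1/\theta}+1-\alpha},\qquad x\geq0 .
$$
It is log-logistic for $\alpha=0$ and Pareto for $\alpha=1$. We write $a=1/\theta$ for its tail index. Those authors observe that $K_{\alpha,\beta,\theta}^{-1}\circ F=\beta((\alpha+\Lambda_F)^\theta-\alpha^\theta)$ is the odds function of their distorted model with baseline $F$. Their class $D_{\alpha,\beta,\theta}=\{F:F\leq_cK_{\alpha,\beta,\theta}\}$ consists of the baselines for which this odds function is convex, and it is the IOR class when $\theta=1$. The larger class $\cS(K_{\alpha,\beta,\theta})$ consists of those for which it is star-shaped. Neither class depends on the scale $\beta$.

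We begin with the negative result. The obstruction is the same as the one found by \cite{IST} for the preservation of generalised concavity by the heat flow.

\begin{proposition}
\label{prop:convex}
None of the classes $D_{\alpha,\beta,\theta}$ is closed under convolution.
\end{proposition}
\begin{proof}
Let $G=K_{\alpha,\beta,\theta}$ and $U=Z'/(1+Z')$. For $\varepsilon>0$, the variable $\varepsilon U$ is an increasing concave function of $Z'$, so it belongs to the class. As $U$ is bounded, Taylor's formula gives, for each $t>0$,
$$
G^{-1}\bigl(F_{Z+\varepsilon U}(t+\varepsilon\E U)\bigr)=t-\tfrac12\varepsilon^2\Var(U)\,\eta(t)+o(\varepsilon^2).
$$
If the left side were convex in $t$ for every $\varepsilon$, then $\eta$ would be concave on $(0,\infty)$. This is impossible, since $\eta(t)\sim(1+a)/t$ as $t\to\infty$.
\end{proof}

We turn to the star order. For the Pareto references, the sums in Theorem~\ref{thm:linear} can be analysed exactly.

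\begin{lemma}
\label{lem:pareto}
Let $\Gbar(z)=(1+z)^{-a}$, with $a>0$, and let $b,c>0$. Then $bZ+cZ'\in\cS(G)$ if and only if $a\geq\frac12$.
\end{lemma}
\begin{proof}
Let $\Fbar$ be the survival function of the sum, and write $T=t+b+c$. Conditioning on $bZ=x$ and substituting $\xi=(b+x)/T$, we get
$$
\Fbar(t)=\Gbar_b(t)+a\frac{(bc)^a}{T^{2a}}\int_{b/T}^{1-c/T}\xi^{-a-1}(1-\xi)^{-a}\,d\xi .
$$
Differentiation gives
\begin{equation}
\label{eq:ode}
\bigl(T^{2a}\Fbar(t)\bigr)'=aT^{2a-1}\bigl(\Gbar_b(t)+\Gbar_c(t)\bigr).
\end{equation}
The identity $a\xi^{-a-1}(1-\xi)^{-a}=(2a-1)\xi^{-a}(1-\xi)^{-a}-(\xi^{-a}(1-\xi)^{1-a})'$ also gives
\begin{equation}
\label{eq:formula}
\Fbar(t)=\frac{(t+b)\Gbar_b(t)+(t+c)\Gbar_c(t)}{T}+(2a-1)\frac{(bc)^a}{T^{2a}}\int_{b/T}^{1-c/T}\frac{d\xi}{\xi^a(1-\xi)^a}.
\end{equation}

Define $\sigma(t)=t/G^{-1}(F(t))$, so that $\Fbar(t)=\Gbar_{\sigma(t)}(t)$. We must decide whether $\sigma$ is decreasing. For $s>0$, the function $\Delta_s(t)=T^{2a}(\Fbar(t)-\Gbar_s(t))$ has the sign of $\sigma(t)-s$. Put $s_0=(b^a+c^a)^{1/a}$. The first term of \eqref{eq:formula} and $\Gbar_{s_0}(t)$ both equal $s_0^aT^{-a}+O(T^{-a-1})$ as $t\to\infty$. So, for $a<1$, we have $\sigma(t)\to s_0$ and
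\begin{equation}
\label{eq:limit}
\lim_{t\to\infty}\Delta_{s_0}(t)=(2a-1)(bc)^a\int_0^1\frac{d\xi}{\xi^a(1-\xi)^a}.
\end{equation}
If $a<\frac12$, then $\sigma$ is eventually smaller than its limit, so it is not decreasing.

Now let $a\geq\frac12$. By \eqref{eq:ode}, $\Delta_s'(t)=aT^{2a-1}\Gbar_s(t)R_s(1/(s+t))$, where, for $0\leq w\leq1/s$,
$$
R_s(w)=\frac{(b/s)^a}{(1-(s-b)w)^a}+\frac{(c/s)^a}{(1-(s-c)w)^a}-1-(s-b-c)w .
$$
This function is convex, $R_s(1/s)=(b+c)/s>0$, and $R_s(0)\leq0$ when $s\geq s_0$. For such $s$, the function $\Delta_s$ starts at $\Delta_s(0)=0$ and either increases throughout, or first increases and then decreases. Once it is negative, it therefore remains negative.

Next, $\Delta_{s_0}\geq0$. For $\frac12\leq a<1$ this follows from the shape just described and \eqref{eq:limit}. For $a\geq1$ we have $\max(b,c)\leq s_0\leq b+c$, so $R_{s_0}$ is increasing, hence nonnegative. Thus $\sigma\geq s_0$. If $\sigma(t_1)<s<\sigma(t_2)$ for some $t_1<t_2$, then $s>s_0$ and $\Delta_s(t_1)<0<\Delta_s(t_2)$, which we have excluded. So $\sigma$ is decreasing.
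\end{proof}

For $\theta>0$, the class dominated by the Pareto distribution is
$$
\cS_\theta=\cS(K_{1,\beta,\theta})=\Bigl\{F:\ \frac{\Fbar^{-\theta}(x)-1}{x}\text{ is increasing on }(0,\infty)\Bigr\}.
$$
We can now describe its closure properties. The positive half of part 3 below uses the pivotal decomposition of \cite{MS} and \cite{BEM}; compare also \cite{Bob97}.

\begin{theorem}
\label{thm:pareto}
Let $\theta>0$.
\begin{enumerate}
\item $\cS_\theta$ is closed under convolution if and only if $\theta\leq2$.
\item $\cS_\theta$ is closed under series systems.
\item $\cS_\theta$ is closed under coherent systems with independent components if and only if $\theta\leq1$. For $\theta>1$ it is not closed under parallel systems.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Gbar(z)=(1+z)^{-a}$. Then $\eta(z)=(1+a)/(1+z)$, so (A1) holds, and (A2) holds with $z_*=0$. Moreover $Q(p)=a(1-p^\theta)$, for which \eqref{eq:sub} reads $(1-p^\theta)(1-q^\theta)\geq0$. This proves part 2. Part 1 follows from Theorem~\ref{thm:linear} and Lemma~\ref{lem:pareto}.

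For part 3, put $L(p)=J(1-p)=ap(1-p^\theta)$. The case $\theta>1$ is covered by Proposition~\ref{prop:series}. Let $\theta\leq1$. By Proposition~\ref{prop:char} and the chain rule, it is enough to show that the reliability function $r(p_1,\ldots,p_n)$ of every monotone system satisfies
$$
\sum_{i=1}^nL(p_i)\frac{\partial r}{\partial p_i}\geq L(r).
$$
We use induction on $n$, the constant systems being trivial. By continuity, we may assume that $p=p_n\in(0,1)$. Write $r=pr_1+(1-p)r_0$, where $r_1\geq r_0$ are the reliabilities with the last component working and failed. By induction, the left side is at least
$$
(r_1-r_0)L(p)+pL(r_1)+(1-p)L(r_0).
$$
For fixed $p$ and $r\in(0,1)$, this is a concave function on the segment of admissible pairs $(r_0,r_1)$, so it suffices to check the endpoints. If $r_0=r_1$, it equals $L(r)$. If $r_0=0$, the required inequality is \eqref{eq:sub}. If $r_1=1$, division by $1-r=(1-p)(1-r_0)$ turns it into $p\,m(p)+r_0\,m(r_0)\geq r\,m(r)$, where $m(p)=(1-p^\theta)/(1-p)$. This holds because $m$ is decreasing and $\max(p,r_0)\leq r\leq p+r_0$.
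\end{proof}

Since $D_{1,\beta,\theta}\subset\cS_\theta$, the theorem identifies a property that sums do retain, despite Proposition~\ref{prop:convex}. For $\theta\leq2$, a sum of any number of independent lifetimes in $D_{1,\beta,\theta}$ belongs to $\cS_\theta$. One value of its survival function $\Fbar$ then controls the whole tail:
$$
\Fbar(t)\leq\Bigl(1+\frac{t}{t_0}\bigl(\Fbar^{-\theta}(t_0)-1\bigr)\Bigr)^{-1/\theta},\qquad t\geq t_0>0 .
$$
In particular, $\Lambda_F(t)/t$ is increasing for every sum of independent IOR lifetimes.

The log-logistic references have no threshold. This case is within reach of the inequalities of \cite{MS} and \cite{Bob96}, and we include it for comparison.

\begin{proposition}
For every $\theta>0$, the class $\cS(K_{0,\beta,\theta})$ is closed under convolution.
\end{proposition}
\begin{proof}
Take $G(z)=z^a/(1+z^a)$. Then $J(u)=au(1-u)$, and $Q(p)=a(1-p)$ satisfies \eqref{eq:sub}. With $w=G(z)$ we have $z\eta(z)=1-a+2aw$, which gives (A1), and
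$$
z^2\eta'(z)=a-1-2aw(1-a+aw).
$$
This is negative if $a\leq1$. If $a>1$, it is concave in $w$ and positive at $w=0$. So (A2) holds. Let $F$ be the distribution function of $bZ+cZ'$, and let $\zeta$ be the indicator of $\{bZ+cZ'\leq t\}$. Writing $t=x+(t-x)$ in the convolution integral,
\begin{align*}
tF'(t)&=\E J(G_b(t-cZ'))+\E J(G_c(t-bZ))\\
&=a\,\E\Var(\zeta\mid Z')+a\,\E\Var(\zeta\mid Z)\geq a\Var(\zeta)=J(F(t)),
\end{align*}
by the inequality of \cite{ES}. Theorem~\ref{thm:linear} concludes the proof.
\end{proof}

Finally, Theorem~\ref{thm:pareto} gives information on all the quantiles of a weighted sum of Pareto variables.

\begin{corollary}
\label{cor:quantiles}
Let $Z_1,\ldots,Z_n$, $n\geq2$, be independent with survival function $\Gbar(z)=(1+z)^{-a}$, where $a\geq\frac12$. Let $F$ be the distribution function of $\sum_ib_iZ_i$, with all $b_i>0$. Then $F^{-1}(u)/G^{-1}(u)$ decreases on $(0,1)$ from $+\infty$ to $(\sum_ib_i^a)^{1/a}$. In particular, in the usual stochastic order,
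$$
\Bigl(\sum_{i=1}^nb_i^a\Bigr)^{1/a}Z_1\leq_{st}\sum_{i=1}^nb_iZ_i ,
$$
and the constant cannot be increased.
\end{corollary}
\begin{proof}
Monotonicity follows from Theorem~\ref{thm:pareto} and Proposition~\ref{prop:char}. The limit at $0$ is infinite because $F(t)\leq G(t/b_1)G(t/b_2)=O(t^2)$ as $t\to0$. The limit at $1$ follows from $\Fbar(t)\sim t^{-a}\sum_ib_i^a$ as $t\to\infty$ \citep[Section~VIII.8]{Feller}.
\end{proof}

\begin{remark}
For $a\leq1$, \cite{CEW} proved the stochastic bound with the constant $\sum_ib_i$. Corollary~\ref{cor:quantiles} replaces it by the optimal constant when $\frac12\leq a<1$. By \eqref{eq:limit}, the bound of the corollary is false for $a<\frac12$, already when $n=2$. For $a>1$, the limit of the quantile ratio is smaller than $\sum_ib_i$. There is then a level below which the quantile of the sum is at least the sum of the quantiles, and above which the reverse inequality holds.
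\end{remark}

\begin{remark}
Within the enlarged log-logistic family, we have made the answer explicit for the log-logistic and the Pareto distributions, $\alpha=0$ and $\alpha=1$. For other values of $\alpha$, Theorem~\ref{thm:main} is an exact criterion whenever (A1) holds, but we have not determined the set of parameters that satisfy it.
\end{remark}

\end{document}
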